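\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Ii}{\mathcal{I}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\jj}{\mathbf{j}}
\DeclareMathOperator{\var}{Var}

\begin{document}

\begin{center}
{\LARGE\bf A staircase of minimax rates for the\\[1mm]
information gain of a Cox process}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider $n$ copies of a Cox process whose intensity depends on time and on $D$ covariates, obtained by reading a co-process at random times. The covariates lie in a cube. Their density and the intensity are twice differentiable with bounded derivatives, and are bounded above and away from zero. We find the minimax mean squared error, up to constants, for the Kullback--Leibler gain of this model over the best inhomogeneous Poisson model. Given the observation times, it is $n^{-1}$ for $1\le D\le7$, $n^{-16/17}$ for $D=8$, and $n^{-4\kappa/(5\kappa-1)}$ with $\kappa=\lfloor (D+1)/5\rfloor$ for $D\ge9$. The exponent has infinitely many plateaus and always exceeds $4/5$. After averaging over renewal times whose short gaps are possible but rare enough, the rate is $n^{-4/5+o(1)}$. For Poisson observation times no polynomial rate holds.
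\end{abstract}

\section{Introduction}

Recurrent events, such as insurance claims or falls of a stock price, are often recorded on many subjects together with a covariate process. Klutchnikoff and Massiot \cite{KM} proposed the following model for such data. An $\RR^d$-valued co-process $Z$ is read at random times $S_1<S_2<\cdots$, which generate a $\sigma$-algebra $\Ss$ and have counting process $M$. Given $\Ss$ and $Z$, the events form a Poisson process $N$ on $[0,1]$ with intensity
\begin{equation}\label{eq:model}
\theta_S\bigl(u,\vec Z_S(u)\bigr),\qquad \vec Z_S(u)=(Z_{S_1},\ldots,Z_{S_{M_u}}).
\end{equation}
Given $\Ss$, one observes $n$ independent copies $(N^i,Z^i)$ of $(N,Z)$. For twice differentiable intensities, the mean squared error stated in \cite{KM} for a kernel estimator at time $t$ is $n^{-4/(D+5)}$, where $D=dM_t$.

The purpose of the application in \cite{KM}, where $D$ reaches $50$, is to compare \eqref{eq:model} with an inhomogeneous Poisson model. The comparison is made through the estimated intensities. We ask how far its accuracy can be improved. Let $I$ be the interval between observation times that contains $t$, let $X=\vec Z_S(t)$, and write $\theta$ for $\theta_S$ on $I$. The discrepancy between the two models on $I$ is the \emph{information gain}
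\begin{equation}\label{eq:gain}
\Ii=\EE_\Ss\int_I\theta(u,X)\log\frac{\theta(u,X)}{\bar\theta(u)}\dd u,
\qquad \bar\theta(u)=\EE_\Ss\,\theta(u,X),
\end{equation}
where $\EE_\Ss=\EE(\cdot\mid\Ss)$. It is the smallest Kullback--Leibler divergence from the law of $(X,N|_I)$ to a law under which $N|_I$ is a Poisson process independent of $X$.

Earlier results suggest a severe curse of dimensionality. For the intensity itself, rates deteriorate with the number of covariates unless some structure is imposed (see \cite{CGG,DG,YT}). Integral functionals are easier (see \cite{BR,BM,KP,Lau,RLTV}), but for a twice differentiable density in dimension $D+1$ the quadratic term of the functional still forces a mean squared error of order at least $n^{-16/(D+9)}$ \cite{BM}. A Cox process carries extra information, because all the events of a subject share the same covariates. Pairs of events are used in this way in \cite{ZK} to estimate autocorrelations and in \cite{CMT} to test for overdispersion.

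In this paper we assume the smoothness conditions of \cite{KM} on a cube, with density and intensity bounded above and away from zero. We prove that, given $\Ss$, the minimax mean squared error for $\Ii$ is of order $n^{-\gamma(D)}$ for every $D\ge1$, where
\begin{equation}\label{eq:gamma}
\gamma(D)=\begin{cases}
1&\text{if }D\le7,\\
16/17&\text{if }D=8,\\[1mm]
\dfrac{4\kappa}{5\kappa-1},\quad \kappa=\Bigl\lfloor\dfrac{D+1}5\Bigr\rfloor,&\text{if }D\ge9.
\end{cases}
\end{equation}
Thus the exponent leaves the classical curve after $D=9$. It then changes once every five dimensions and decreases to $4/5$, which is the exponent of \cite{KM} when there is no covariate. On the plateau of index $\kappa$ the rate is set by the term of degree $\kappa$ in the Taylor expansion of the functional. We know of no earlier minimax result for \eqref{eq:gain}. We also average over the observation times, in the two renewal examples of \cite{KM} and in the Poisson case.

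Several of our tools are borrowed. Expanding around a pilot estimator on split samples is classical \cite{BM,Nem}. Discarding some multi-indices in a multilinear term goes back to \cite{KP,RLTV}. The lower bound uses priors with matching moments \cite{LNS} and compares mixtures cell by cell \cite{BM,RTLV}. The new step is to estimate each factor of a multilinear term either from other subjects or from the subject's own events, according to its resolution, and to show that this is optimal.

Section~\ref{sec:results} describes the estimator and states the results, which are proved in Section~\ref{sec:proofs}. The lemmas are gathered in Section~\ref{sec:appendix}.

\section{Estimation strategy and results}\label{sec:results}

Fix $t\in(0,1)$ and a known constant $L\ge2$. With $S_0=0$, put
\[
I=(S_{M_t},S_{M_t+1}\wedge1),\quad \ell=|I|,\quad p=D+1,\quad B=L^p,\quad A=2^p/\ell .
\]
Let $f$ be the conditional density of $X$ given $\Ss$, let $\phi=f\theta$, and let $W=I\times[0,1]^D$. For $\Phi\in C^\infty(0,\infty)$ we consider
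\[
\Psi_\Phi=\int_W\Phi\bigl(\theta(u,x)\bigr)f(x)\dd u\dd x .
\]
For $\Phi(y)=y\log y$ we have $\Ii=\Psi_\Phi-\int_I\bar\theta\log\bar\theta$.

\subsection{Estimation strategy}

If $D<5$, we append independent uniform coordinates to each $X^i$ until the dimension is $5$. This changes neither the targets nor $\gamma(D)$, and it multiplies $A$ by at most $32$. We may therefore assume $D\ge5$ in the construction and in its analysis. If $n<p+2$, all estimators are set to $0$. Otherwise we form $p+2$ disjoint groups of $m=\lfloor n/(p+2)\rfloor$ subjects: the groups $0,1,\ldots,p$, and a last group whose members we call \emph{anchors}.

Cut $I$ into $2^j$ equal intervals, and let $\pi_j(u,u')$ be the kernel of the orthogonal projection onto the functions that are affine on each of them. Let $R_j(x,x')$ be the $D$-fold tensor product of the analogous kernel on $[0,1]$, and let $\Pi_j=\pi_j\otimes R_j$. We use the same letters for the operators. Group $r$ provides
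\[
\hat\phi^r_j(u,x)=\frac1m\sum_{i}R_j(x,X^i)\int_I\pi_j(u,u')\dd N^i_{u'},
\qquad
\hat f^r_j(x)=\frac1m\sum_{i}R_j(x,X^i).
\]
Apart from the choice of kernels, these are the numerator and the denominator of the estimator of \cite{KM}. Let $j_*$ be the smallest integer with $2^{j_*(p+4)}\ge n$, and let $[y]$ be the point of $[1/B,B]$ nearest to $y$. The pilot estimators are
\[
\check f=\bigl[\hat f^0_{j_*}\bigr],\qquad \check\theta=\bigl[\hat\phi^0_{j_*}/\check f\bigr],
\qquad\text{and we put}\quad
\hat\theta^r_j=\check\theta+\frac{\hat\phi^r_j-\check\theta\hat f^r_j}{\check f}.
\]

Consider an anchor $(X,N)$. Give its events independent uniform labels in $\{1,\ldots,p\}$. Given $X$, this splits $N|_I$ into independent Poisson processes $N^{(1)},\ldots,N^{(p)}$ with intensity $\theta(\cdot,X)/p$. A level $j>j_*$ is \emph{coarse} if $2^{jD}\le n$ and \emph{fine} otherwise. At coarse levels we estimate the intensity of the anchor from its neighbours. At fine levels neighbours are too rare and we use its own events. For $1\le r\le p$, set
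\[
T^r_j(u)=\begin{cases}
\check\theta(u,X)&\text{if }j=j_*,\\
\hat\theta^r_j(u,X)&\text{if $j$ is coarse},\\
p\int_I\pi_j(u,u')\dd N^{(r)}_{u'}&\text{if $j$ is fine},
\end{cases}
\qquad \Delta^r_j=T^r_j-T^r_{j-1}.
\]
Let $\theta_j(u,x)$ be the mean of $T^r_j(u)$ given $\Ss$, group $0$ and $X=x$, and put $g_j=\theta_j-\theta_{j-1}$. By Lemma~\ref{lem:levels}, $\theta-\check\theta=\sum_{j>j_*}g_j$, with absolute and uniform convergence.

Let $k\ge2$. For $\jj=(j_2,\ldots,j_k)$ with entries larger than $j_*$, write $j^+$ for the largest entry and $|\jj|$ for their sum. For $1\le l\le k$, put $b=b(l,\jj)=j^+$ if one of the first $l-1$ entries of $\jj$ equals $j^+$, and $b=j^+-1$ otherwise. Then
\begin{equation}\label{eq:identity}
(\theta-\check\theta)^k=\sum_{l=1}^k\sum_{\jj}(\theta-\theta_{b})\prod_{r=2}^kg_{j_r}.
\end{equation}
To see this, expand $(\sum_j g_j)^k$, call $l$ the first position that carries the largest index, and call $\jj$ the list of the other indices. Given $l$ and $\jj$, the index in position $l$ ranges over all integers larger than $b$.

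Put $c_k=\Phi^{(k)}(\check\theta)/k!$. By \eqref{eq:identity}, the Taylor term $\int_Wc_k(\theta-\check\theta)^kf$ is the sum over $l$ and $\jj$ of
\[
\tau_{k,l,\jj}=\int_Wc_k\,(\theta-\theta_b)\prod_{r=2}^kg_{j_r}\;f .
\]
Let $\hat\tau_{k,l,\jj}$ be the average over the anchors of
\begin{equation}\label{eq:zeta}
\int_Ic_k(u,X)\prod_{r=2}^k\Delta^r_{j_r}(u)\,\Bigl(p\dd N^{(1)}_u-T^1_b(u)\dd u\Bigr).
\end{equation}
The size of $\tau_{k,l,\jj}$ and the error of $\hat\tau_{k,l,\jj}$ are controlled respectively by
\[
\rho(\jj)=4^{-j^+-|\jj|}
\quad\text{and}\quad
\sigma(\jj)=\Bigl(\frac1n\prod_{r=2}^kv_{j_r}\Bigr)^{1/2},
\quad\text{where } v_j=\min\Bigl(2^j,\frac{2^{jp}}n\Bigr).
\]
We keep the finitely many terms with $\sigma(\jj)\le\rho(\jj)$ and define
\begin{equation}\label{eq:estimator}
\hat\Psi_\Phi=\hat\tau_1+\sum_{k=2}^p\sum_{l=1}^k\ \sum_{\jj:\,\sigma(\jj)\le\rho(\jj)}\hat\tau_{k,l,\jj},
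\end{equation}
where $\hat\tau_1$ is the average over the anchors of
\[
\int_I(c_0-c_1\check\theta)(u,X)\dd u+\int_Ic_1(u,X)\dd N_u .
\]

Finally, let $j_0$ be the smallest integer with $2^{5j_0}\ge n$. From group $0$ compute $\check\lambda(u)=\bigl[m^{-1}\sum_i\int_I\pi_{j_0}(u,u')\dd N^i_{u'}\bigr]$. With $\Phi(y)=y\log y$, put
\[
\hat\Ii=\hat\Psi_\Phi-\hat\Psi_0,\qquad
\hat\Psi_0=\frac1m\sum_{\text{anchors}}\int_I(1+\log\check\lambda)\dd N^i-\int_I\check\lambda .
\]

\subsection{Results}

We work in model \eqref{eq:model} under the following assumptions.
\begin{itemize}
\item[\bf(H1)] Given $\Ss$, the vector $X$ takes its values in $[0,1]^D$ and has a density $f$.
\item[\bf(H2)] $1/B\le f\le B$ on $[0,1]^D$, and $1/B\le\theta\le B$ on $W$.
\item[\bf(H3)] $f$ and $\phi=f\theta$ are twice differentiable, and their pure second partial derivatives are bounded by $B$ in absolute value.
\end{itemize}
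Both $f$ and $\theta$ are unknown. These assumptions differ from those of \cite{KM} in three ways. The cube replaces $\RR^D$, on which no density is bounded away from zero. The intensity has a quantitative lower bound. The bound on the derivatives grows at most exponentially with $D$.

\begin{theorem}\label{th:upper}
Assume {\bf(H1)} to {\bf(H3)}. There is a constant $C$, depending only on $L$, such that for all $n\ge1$
\[
\EE_\Ss(\hat\Ii-\Ii)^2\le A^{Cp}\,n^{-\gamma(D)} .
\]
For every $\Phi\in C^\infty(0,\infty)$ we also have $\EE_\Ss(\hat\Psi_\Phi-\Psi_\Phi)^2\le C'n^{-\gamma(D)}$, where $C'$ depends only on $\Phi$, $D$, $\ell$ and $L$.
\end{theorem}

In the next two theorems the infimum is over all estimators, possibly randomized, based on $S$ and the full trajectories $(N^i,Z^i)_{i\le n}$. The supremum is over all models satisfying {\bf(H1)} to {\bf(H3)}.

\begin{theorem}\label{th:lower}
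Let $D\ge1$ and $\ell\ge\ell_0>0$. There are $c>0$ and $n_0$, depending only on $D$ and $\ell_0$, such that for $n\ge n_0$
\[
\inf_{\tilde\Ii}\,\sup\,\EE_\Ss(\tilde\Ii-\Ii)^2\ge c\,n^{-\gamma(D)} .
\]
The same bound holds for $\Psi_\Phi$, with constants that also depend on $\Phi$, whenever $\Phi\in C^\infty(0,\infty)$ is not a polynomial on $[1/2,2]$. Both bounds remain true if $f$ and $\bar\theta$ are known.
\end{theorem}

We now let the dimension be random, and write $\Rr_n=\inf\sup\EE(\tilde\Ii-\Ii)^2$ for the unconditional minimax risk. The law of $S$ is fixed, and the models depend measurably on $S$. Cases (i) and (ii) below correspond to Examples 1 and 2 of \cite{KM}.

\begin{theorem}\label{th:renewal}
Let $t\in(0,1)$, and let $M$ be a renewal process whose gaps have distribution function $F$.
\begin{itemize}
\item[(i)] If $F(\varepsilon)=0$ for some $\varepsilon>0$ and $M^*=\operatorname{ess\,sup}M_t\ge1$, then $\Rr_n\asymp n^{-\gamma(dM^*)}$.
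\item[(ii)] If $0<F(x)\le\exp\{-(\varepsilon/x)^\alpha\}$ for all small $x>0$, with $\varepsilon>0$ and $\alpha>1$, then $\Rr_n=o(n^{-4/5})$ and $\log\Rr_n/\log n\to-4/5$.
\item[(iii)] If $M$ is a homogeneous Poisson process, then $n^\eta\Rr_n\to\infty$ for every $\eta>0$.
\end{itemize}
\end{theorem}

\emph{Remarks.} The plateaus can be understood as follows. Perturb $\theta$ by bumps of height $q^{-2}$ on cells of side about $1/q$. To detect the $k$th moment of the heights one needs $k$ events in a single cell. When $q^D\ge n$, these events may be taken to come from one subject, and detection fails once $q^{5k-1}$ exceeds $n$. The resulting error is $q^{-2k}=n^{-2k/(5k-1)}$, which increases with $k$. At this value of $q$, the constraint $q^D\ge n$ reads $k\le\kappa$.

For $\Phi(y)=y^r$, with an integer $r\ge2$ and $D\ge9$, the same proofs give the minimax rate \eqref{eq:gamma} with $\kappa\wedge r$ in place of $\kappa$. Indeed $c_k=0$ for $k>r$, and Lemma~\ref{lem:mixtures} applies with $k=\kappa\wedge r$. For $D\ge14$, the cubic functional is therefore strictly harder than the quadratic one.

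In case (ii), $M_t$ is unbounded, and $\EE\,n^{-4/(5+dM_t)}\ge\PP(M_t=k)\,n^{-4/(5+dk)}$ for every $k$. The bound of \cite[Corollary 2]{KM} for the intensity thus decays more slowly than any power of $n$, and it does not yield the polynomial rate announced in their Example 2. For the information gain a polynomial rate does hold.

\begin{example}
The table compares the exponents of the mean squared error.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cccccccc}
$D$&7&8&9&13&14&19&50&$\to\infty$\\\hline
Intensity \cite{KM}&$\frac13$&$\frac4{13}$&$\frac27$&$\frac29$&$\frac4{19}$&$\frac16$&$\frac4{55}$&$0$\\
Bound for densities \cite{BM}&$1$&$\frac{16}{17}$&$\frac89$&$\frac8{11}$&$\frac{16}{23}$&$\frac47$&$\frac{16}{59}$&$0$\\
$\gamma(D)$&$1$&$\frac{16}{17}$&$\frac89$&$\frac89$&$\frac67$&$\frac{16}{19}$&$\frac{40}{49}$&$\frac45$
\end{tabular}
\end{center}
The constant in Theorem~\ref{th:upper} grows quickly with $D$, and we make no claim about the performance of \eqref{eq:estimator} at moderate sample sizes.
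\end{example}

\section{Proofs}\label{sec:proofs}

We write $\|Y\|_s=(\EE_\Ss|Y|^s)^{1/s}$ for random variables and $\|h\|$ for the $\LL^2$ norm of a function. In the proof of Theorem~\ref{th:upper} and in Lemmas~\ref{lem:pilot} to \ref{lem:sum}, we assume {\bf(H1)} to {\bf(H3)}, and $C$ denotes constants that depend only on $L$. The numbers $p$, $B$, $4^p$, $1/\ell$ and $n/m$ are all at most $A^C$. We put
\[
\Phi_*=\max_{0\le k\le p+1}\ \sup_{[1/B,B]}|\Phi^{(k)}|/k! .
\]

\subsection{Proof of Theorem~\ref{th:upper}}

The case $n<p+2$ is trivial, since $|\Psi_\Phi|\le\Phi_*$ and $\Ii\le A^C$. Otherwise, Taylor's formula and \eqref{eq:identity} give
\[
\Psi_\Phi=\tau_1+\sum_{k=2}^p\sum_{l=1}^k\sum_\jj\tau_{k,l,\jj}+\mathrm{Rem},
\qquad \tau_1=\int_W\bigl(c_0+c_1(\theta-\check\theta)\bigr)f,
\]
with $|\mathrm{Rem}|\le\Phi_*\int_W|\theta-\check\theta|^{p+1}f$. By Lemma~\ref{lem:pilot},
\[
\|\mathrm{Rem}\|_2\le\Phi_*A^{Cp}n^{-2(p+1)/(p+4)}\le\Phi_*A^{Cp}n^{-1/2}.
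\]
Given group $0$, $\hat\tau_1$ is an average of independent variables with mean $\tau_1$, so $\|\hat\tau_1-\tau_1\|_2\le\Phi_*A^Cn^{-1/2}$. We apply Lemma~\ref{lem:term} to the kept and to the discarded terms, and then Lemma~\ref{lem:sum}. This gives
\begin{align*}
\|\hat\Psi_\Phi-\Psi_\Phi\|_2
&\le\Phi_*A^{Cp}\Bigl(n^{-1/2}+\sum_{k=2}^pk\sum_\jj\min\{\rho(\jj),\sigma(\jj)\}\Bigr)\\
&\le\Phi_*A^{Cp}\Bigl(n^{-1/2}+\max_{2\le k\le p}n^{-\gamma_k/2}\Bigr),
\end{align*}
where
\begin{equation}\label{eq:gammak}
\gamma_k=\max\Bigl\{\frac{4k}{5k-1},\ \frac{4k^2}{4k+(k-1)p}\Bigr\}.
\end{equation}

Let us check that $\gamma_k\ge\gamma(D)$ for $k\ge2$. If $p\le8$, the second fraction is at least $1$, because $(k-1)(k-2)\ge0$. If $p=9$, it is at least $16/17$, because $(k-2)(17k-18)\ge0$. Let $p\ge10$, so that $\kappa\ge2$ and $p\le5\kappa+4$. For $k\le\kappa$ the first fraction is at least $\gamma(D)$. For $k=\kappa+r$ with $r\ge1$, the second one is, because
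\begin{align*}
&k^2(5\kappa-1)-\kappa\bigl(4k+(k-1)(5\kappa+4)\bigr)\\
&\qquad=5\kappa(\kappa-2)r+(5\kappa-1)r^2-4\kappa(\kappa-1)\ge\kappa^2-\kappa-1>0 .
\end{align*}
This proves the assertion on $\Psi_\Phi$.

For $\Phi(y)=y\log y$ we have $\Phi_*\le B^p\le A^{Cp}$. Given group $0$, the variance of $\hat\Psi_0$ is at most $A^C/n$. By Taylor's formula, its conditional mean differs from $\int_I\bar\theta\log\bar\theta$ by at most $B\int_I(\check\lambda-\bar\theta)^2$. The $\|\cdot\|_2$ norm of this last quantity is at most $A^Cn^{-4/5}$ by Lemma~\ref{lem:pilot}. The bound for $\hat\Ii$ follows. \qed

\subsection{Proof of Theorem~\ref{th:lower}}

We use only models of the following kind, which we call \emph{flat at level} $y_0$. Given $\Ss$, the co-process interpolates linearly between independent uniform vectors of $[0,1]^d$ placed at the times $S_j$, so that $f\equiv1$. The intensity equals $1$ outside $I$, and $\bar\theta\equiv y_0$ on $I$. In such models the data other than $(X^i,N^i|_I)_{i\le n}$ carry no information on $\theta$. For $\Phi(y)=y\log y$, the functionals $\Ii$ and $\Psi_\Phi$ differ by the known constant $\ell y_0\log y_0$. It is therefore enough to treat $\Psi_\Phi$. Since $\Phi$ is not a polynomial on $[1/2,2]$, for each $k$ there is $y_0\in(1/2,2)$ with $\Phi^{(k)}(y_0)\ne0$.

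For $D\ge9$, apply Lemma~\ref{lem:mixtures}(a) with $k=\kappa$ and $q=\lceil n^{1/(5k-1)}\rceil$. Since $D\ge5k-1$, we have $nq^{-D}\le nq^{1-5k}\le1$, so \eqref{eq:condition} holds. The lower bound is of order $q^{-4k}\asymp n^{-4\kappa/(5\kappa-1)}$.

For $D=8$, apply it with $k=2$ and $q=\lceil n^{2/17}\rceil$. The left side of \eqref{eq:condition} is at most $nq^{-9}+n^2q^{-17}\le2$, and $q^{-8}\asymp n^{-16/17}$.

For $1\le D\le7$, choose $y_0$ with $\Phi''(y_0)\ne0$, and let $\varphi$ be as in the proof of Lemma~\ref{lem:mixtures}. For small $a$, the intensity $y_0(1+a\varphi(x))$ defines a flat model satisfying {\bf(H1)} to {\bf(H3)}. In it $\Psi_\Phi=\ell G(a)$, where $G$ is smooth and $G''(0)\ne0$. Fix a small $a_0>0$ with $G'(a_0)\ne0$. The samples with parameters $a_0$ and $a_0+n^{-1/2}$ have bounded Kullback--Leibler divergence, while the values of $\Psi_\Phi$ differ by at least $c\ell n^{-1/2}$ for large $n$. Le Cam's two-point inequality bounds the average of the two risks from below by $c/n$. \qed

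\subsection{Proof of Theorem~\ref{th:renewal}}

\emph{Upper bounds.} In cases (i) and (ii), $F(x)\le\exp\{-(\varepsilon/x)^\alpha\}$ near $0$ for some $\alpha>1$. If $M_t\ge k$, at least half of the first $k$ gaps are at most $2/k$. Hence, for large $k$,
\[
\PP(M_t\ge k)\le2^kF(2/k)^{k/2}\le\exp(-ck^{1+\alpha}).
\]
If $x<1-t$, the event $\{\ell\le x\}$ forces the gap that covers $t$ to be at most $x$. Thus
\[
\PP(\ell\le x)\le\sum_{k\ge0}\PP(S_k\le t)F(x)=(1+\EE M_t)F(x).
\]
It follows that $p^2$ and $\log^2\ell$ have exponential moments of all orders. Since $\log A^{Cp}\le2C(p^2+\log^2\ell)$, the Cauchy--Schwarz inequality gives $\EE A^{Cp}<\infty$. By Theorem~\ref{th:upper},
\[
\Rr_n\le\EE\bigl[A^{Cp}n^{-\gamma(dM_t)}\bigr].
\]
As $\gamma$ is nonincreasing, this is $O(n^{-\gamma(dM^*)})$ in case (i). As $\gamma>4/5$, it is $o(n^{-4/5})$ in case (ii), by dominated convergence.

\emph{Lower bounds.} The bounds in Theorem~\ref{th:lower} and Lemma~\ref{lem:mixtures} hold for an average over a finite family of models. The index set and the weights do not depend on $I$, and the models depend measurably on $S$. These bounds can therefore be integrated over an event of $\Ss$ on which $M_t$ is constant, the intensity being $1$ off this event.

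If $k\ge1$ and $\PP(M_t=k)>0$, choose $\ell_0>0$ with $\PP(M_t=k,\ell\ge\ell_0)>0$. We obtain $\Rr_n\ge c\,n^{-\gamma(dk)}$ for large $n$. In case (i), take $k=M^*$. In case (ii), $\PP(M_t\ge k)\ge F(t/k)^k>0$ for all $k$. Hence $k$ can be taken arbitrarily large, and $\gamma(dk)\to4/5$.

In case (iii), fix $k\ge2$ and put $x=n^{-1/k}/3$. Consider the event that $M$ has $k^2-1$ points in $(0,t-2x]$, one in $(t-2x,t-x]$, none in $(t-x,t]$ and one in $(t,t+x]$. For large $n$ its probability is at least $cx^2$. On this event, $D=dk^2\ge4k-7$ and $x\le\ell\le n^{-1/k}$. Condition \eqref{eq:condition} holds with $q'=1$ and $q=\lceil n^{1/D}\rceil$. Lemma~\ref{lem:mixtures}(b) gives
\[
\Rr_n\ge c\,x^4n^{-4k/D}\ge c\,n^{-8/k},
\]
with constants $c>0$ that do not depend on $n$. Since $k$ is arbitrary, (iii) follows. \qed

\section{Appendix}\label{sec:appendix}

We begin with some elementary facts. On an interval with length $h$ and centre $z$, the one-dimensional projection kernel is $h^{-1}\{1+12(y-z)(y'-z)/h^2\}$. It is bounded by $4/h$. The projection therefore has norm at most $4$ on bounded functions, and it approximates a twice differentiable $g$ within $h^2\sup|g''|$. Treating the coordinates one at a time and using {\bf(H3)}, we get
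\begin{equation}\label{eq:approx}
|\Pi_j\phi-\phi|+|\pi_j\phi-\phi|+|R_jf-f|\le A^C4^{-j}.
\end{equation}
For $h\in\LL^2(I)$, the conditional Poisson property gives
\begin{equation}\label{eq:poisson}
\EE_\Ss\Bigl[\Bigl(\int_Ih\dd N\Bigr)^2\Bigm|X\Bigr]=\int_Ih^2\theta+\Bigl(\int_Ih\theta\Bigr)^2\le2B^2\|h\|^2 ,
\end{equation}
and the same bound holds for each $N^{(r)}$.

For an integer $s\ge2$, a Poisson variable with mean $\mu\le B$ has $s$th moment at most $\mu(sB)^s$. Let $J\times Q$ be the cell of level $j$ that contains $(u,x)$, and let $V=\ell2^{-jp}$ be its volume. Then $\hat\phi^r_j(u,x)$ is an average of $m$ independent copies of a variable $Y$ with $|Y|\le4^pV^{-1}N(J)\mathbf 1_{X\in Q}$. Hence
\begin{equation}\label{eq:moments}
\EE_\Ss|Y|^s\le(A^Cs)^sV^{1-s}.
\end{equation}
The same bound holds for the summands of $\hat f^r_j(x)$ with $V=2^{-jD}$, and for those in the definition of $\check\lambda(u)$ with $V=\ell2^{-j_0}$.

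\begin{lemma}\label{lem:pilot}
Put $\delta=4^{-j_*}\le n^{-2/(p+4)}$. For every integer $s\ge2$ and every $(u,x)\in W$,
\begin{gather*}
\|(\check\theta-\theta)(u,x)\|_s+\|(\check f-f)(x)\|_s\le A^Cs^2\delta,\\
\|(\check\lambda-\bar\theta)(u)\|_s\le A^Cs^2n^{-2/5}.
\end{gather*}
\end{lemma}

\begin{proof}
We use Rosenthal's inequality in the following form \cite{JSZ}: for independent centred variables $Y_i$ and a universal constant $C$,
\[
\Bigl\|\sum_i Y_i\Bigr\|_s\le Cs\Bigl\{\Bigl(\sum_i\|Y_i\|_2^2\Bigr)^{1/2}+\Bigl(\sum_i\|Y_i\|_s^s\Bigr)^{1/s}\Bigr\}.
\]
With \eqref{eq:moments}, it bounds the $\|\cdot\|_s$ norm of each centred average by
\[
A^Cs^2\bigl\{(mV)^{-1/2}+(mV)^{-1+1/s}\bigr\}.
\]
Since $n>2^{(j_*-1)(p+4)}$, we have $mV\ge A^{-C}\delta^{-2}$ for both $\hat\phi^0_{j_*}$ and $\hat f^0_{j_*}$. In view of \eqref{eq:approx}, these two estimators have errors of norm at most $A^Cs^2\delta$. By {\bf(H2)},
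\[
|\check f-f|\le|\hat f^0_{j_*}-f|,\qquad |\check\theta-\theta|\le B|\hat\phi^0_{j_*}-\phi|+B^2|\check f-f|,
\]
which proves the first bound. For $\check\lambda$, we have $mV\ge A^{-C}n^{4/5}$, and the bias before truncation is $\int(\pi_{j_0}\phi-\phi)\dd x$. We conclude in the same way.
\end{proof}

Let $\EE^0$ and $\var^0$ refer to the law given $\Ss$ and group $0$. Let $\EE^0_x$ condition in addition on the value $X=x$ for the anchor under consideration. Define on $W$
\[
\Xi=1+\delta^{-2}\bigl(|\check\theta-\theta|^2+|\check f-f|^2\bigr).
\]
This function is bounded. By Lemma~\ref{lem:pilot}, $\EE_\Ss\,\Xi(u,x)^{2p}\le A^{Cp}$ at every point.

\begin{lemma}\label{lem:levels}
For $j\ge j_*$ we have $16^{-j}\le v_j$, and for $1\le r\le p$:
\begin{itemize}
\item[(i)] $|\theta_j-\theta|\le A^C\,\Xi\,4^{-j}$ on $W$;
\item[(ii)] $\EE^0_x\Delta^r_j(u)^2\le A^C\,\Xi(u,x)^2\,v_j$ if $j>j_*$;
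\item[(iii)] $\EE^0_x\bigl(\int_IhT^r_j\bigr)^2\le A^C\|h\|^2$ for $h\in\LL^2(I)$;
\item[(iv)] $\var^0\int_Wh\hat\theta^r_j\le A^C\|h\|^2/n$ for $h\in\LL^2(W)$.
\end{itemize}
\end{lemma}

\begin{proof}
The first inequality follows from $2^{j(p+4)}\ge n$.

(i) The case $j=j_*$ is clear. If $j$ is fine, $\theta_j-\theta=(\pi_j\phi-\phi)/f$ and \eqref{eq:approx} applies. If $j$ is coarse,
\[
\theta_j-\theta=\frac{(\check\theta-\theta)(\check f-f)+(\Pi_j\phi-\phi)-\check\theta(R_jf-f)}{\check f},
\]
so $|\theta_j-\theta|\le A^C(\Xi\delta^2+4^{-j})$. Since $2^{jD}\le n\le2^{j_*(D+5)}$ and $D\ge5$, we have $j\le2j_*$, that is, $\delta^2\le4^{-j}$.

(ii) The conditional variance of $T^r_j(u)$ is zero for $j=j_*$. For coarse $j$ it is at most $A^C2^{jp}/n$, by \eqref{eq:moments}. For fine $j$ it equals $p\int_I\pi_j(u,u')^2\theta(u',x)\dd u'\le A^C2^j$. In each case it is at most $A^Cv_j$, and $v_{j-1}\le v_j$. By (i), the squared mean of $\Delta^r_j(u)$ is at most $A^C\Xi^216^{-j}\le A^C\Xi^2v_j$.

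(iii) The case $j=j_*$ is clear. If $j$ is fine, $\int_IhT^r_j=p\int_I\pi_jh\dd N^{(r)}$, and we use \eqref{eq:poisson} together with $\|\pi_jh\|\le\|h\|$. Let $j$ be coarse. The variable
\[
\int_Ih(u)\hat\phi^r_j(u,x)\dd u=\frac1m\sum_iR_j(x,X^i)\int_I\pi_jh\dd N^i
\]
has mean $\int_Ih\,\Pi_j\phi(\cdot,x)$, which is bounded by $A^C\|h\|$. By \eqref{eq:poisson}, its variance is at most $A^C\|h\|^22^{jD}/n\le A^C\|h\|^2$. Similarly $\EE^0\hat f^r_j(x)^2\le A^C$. This suffices, because $\check f$ does not depend on $u$, and $\check\theta$ and $1/\check f$ are bounded by $B$.

(iv) We have
\[
\int_Wh\hat\phi^r_j=\frac1m\sum_i\int_I\Pi_jh(u,X^i)\dd N^i_u,\qquad
\int_Wh\hat f^r_j=\frac1m\sum_iR_j\bar h(X^i),
\]
where $\bar h=\int_Ih(u,\cdot)\dd u$. Projections contract $\LL^2$ norms, so by \eqref{eq:poisson} and {\bf(H2)} both variances are at most $A^C\|h\|^2/n$. Apply this to $h/\check f$ and to $h\check\theta/\check f$.
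\end{proof}

\begin{lemma}\label{lem:term}
For $2\le k\le p$ and all $l$ and $\jj$,
\[
\|\tau_{k,l,\jj}\|_2\le\Phi_*A^{Cp}\rho(\jj),\qquad
\|\hat\tau_{k,l,\jj}-\tau_{k,l,\jj}\|_2\le\Phi_*A^{Cp}\sigma(\jj).
\]
\end{lemma}

\begin{proof}
We drop the indices. The first bound follows from Lemma~\ref{lem:levels}(i), the inequality $b\ge j^+-1$ and the moment bound for $\Xi$.

Under $\EE^0_x$, the pairs formed by group $r$ and $N^{(r)}$, for $1\le r\le p$, are independent. Each factor in \eqref{eq:zeta} uses a different pair, so $\EE^0\hat\tau=\tau$. Put
\[
\Lambda=\Phi_*^2\prod_{r=2}^kv_{j_r}\int_W\Xi^{2k}.
\]
It is enough to show that $\var^0\hat\tau\le A^{Ck}\Lambda/n$. Let $\Ff$ be generated by the groups $1,\ldots,p$. We bound the two terms of
\[
\var^0\hat\tau=\EE^0\var^0(\hat\tau\mid\Ff)+\var^0\EE^0(\hat\tau\mid\Ff).
\]

Given $\Ff$, the anchors contribute independent copies of the variable \eqref{eq:zeta}, which we call $\zeta$. The first term is thus at most $\EE^0\zeta^2/m$. Given $X$, the function $H=c_k(\cdot,X)\prod_{r=2}^k\Delta^r_{j_r}$ is independent of $(N^{(1)},T^1_b)$. By \eqref{eq:poisson} and Lemma~\ref{lem:levels}(iii), $\EE^0\zeta^2\le A^C\,\EE^0\|H\|^2$. By independence and Lemma~\ref{lem:levels}(ii), this is at most $A^{Ck}\Lambda$.

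For the second term, write $\EE^0(\hat\tau\mid\Ff)=\int_Wc_kf\prod_{r=1}^kU_r$, where
\[
U_1(u,x)=\theta(u,x)-\EE^0_x\bigl(T^1_b(u)\mid\Ff\bigr),\qquad
U_r(u,x)=\EE^0_x\bigl(\Delta^r_{j_r}(u)\mid\Ff\bigr)\quad(r\ge2).
\]
Given group $0$, each $U_r$ is a fixed function plus a signed sum of at most two of the $\hat\theta^r_j$. Hence the $U_r$ are independent, and Lemma~\ref{lem:levels}(iv) holds with $U_r$ in place of $\hat\theta^r_j$. Telescoping gives
\[
\EE^0(\hat\tau\mid\Ff)-\tau=\sum_{r=1}^k\int_Wh_r\,(U_r-\EE^0U_r),
\qquad h_r=c_kf\prod_{i<r}\EE^0U_i\prod_{i>r}U_i .
\]
Since $h_r$ is independent of $U_r$, the $r$th integral has second moment at most $A^C\,\EE^0\|h_r\|^2/n$. For $i\ge2$, Jensen's inequality and Lemma~\ref{lem:levels}(ii) give
\[
(\EE^0U_i)^2\le\EE^0U_i^2\le A^C\Xi^2v_{j_i}.
\]
So $\EE^0\|h_1\|^2\le A^{Ck}\Lambda$. For $r\ge2$, the function $h_r$ lacks the factor of index $r$ but contains $\EE^0U_1=\theta-\theta_b$. As $b\ge j_r-1$,
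\[
(\theta-\theta_b)^2\le A^C\Xi^216^{-j_r}\le A^C\Xi^2v_{j_r}.
\]
Thus $\EE^0\|h_r\|^2\le A^{Ck}\Lambda$ for every $r$, which completes the proof.
\end{proof}

\begin{lemma}\label{lem:sum}
For $k\ge2$ and $\gamma_k$ as in \eqref{eq:gammak},
\[
\sum_\jj\min\{\rho(\jj),\sigma(\jj)\}\le(Ck)^kn^{-\gamma_k/2}.
\]
\end{lemma}

\begin{proof}
We have $\sigma(\jj)\le\epsilon2^{\beta|\jj|/2}$ both for $(\epsilon,\beta)=(n^{-1/2},1)$ and for $(\epsilon,\beta)=(n^{-k/2},p)$. Describe $\jj$ by $j=j^+$ and the deficits $e_r=j-j_r\ge0$, and let $e=\sum_re_r$. Then
\[
\rho(\jj)=2^{-2kj+2e},\qquad \sigma(\jj)\le\epsilon\,2^{\beta(k-1)j/2-\beta e/2}.
\]
Fix the deficits. As $j$ increases by one, the first expression decreases and the second increases, each by a constant factor of at least $\sqrt2$. The sum of their minimum over $j\in\mathbb Z$ is therefore at most a universal constant times their common value at the real $j$ where they cross. With $\Gamma=4k+\beta(k-1)\le5k\beta$, this value is
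\[
\epsilon^{4k/\Gamma}\,2^{-2\beta e/\Gamma}\le\epsilon^{4k/\Gamma}\,2^{-2e/(5k)} .
\]
Summing over the deficits gives a factor at most $(1-2^{-2/(5k)})^{-(k-1)}\le(Ck)^k$. The two choices of $(\epsilon,\beta)$ give the two fractions in \eqref{eq:gammak}.
\end{proof}

\begin{lemma}\label{lem:mixtures}
Let $k\ge2$ and $D\ge4k-7$, and let $\Phi^{(k)}(y_0)\ne0$ with $y_0\in(1/2,2)$. Let $q$ be an integer, and suppose that either
\[
\text{\rm(a)}\ \ q'=q\text{ and }\ell\ge\ell_0>0,\qquad\text{or}\qquad\text{\rm(b)}\ \ q'=1 .
\]
There are $c>0$ and $q_0$, depending only on $k$, $D$, $\Phi$, $y_0$ and, in case {\rm(a)}, on $\ell_0$, with the following property. If $q\ge q_0$ and
\begin{equation}\label{eq:condition}
nq'\Bigl(\frac{\ell}{q'q^4}\Bigr)^k\bigl(1+nq^{-D}\bigr)^{k-1}\le2^k,
\end{equation}
then every estimator of $\Psi_\Phi$ has conditional mean squared error at least $c\,\ell^2q^{-4k}$, on average over a finite family of models. These models are flat at level $y_0$ and satisfy {\bf(H1)} to {\bf(H3)}. Their index set and weights depend only on $k$, $D$, $q$ and $q'$.
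\end{lemma}

\begin{proof}
Constants may depend on the quantities listed in the statement. Let $\chi_1,\chi_2,\chi_3$ be translates of a nonzero smooth function with values in $[0,1]$, having disjoint compact supports in $(0,1)^D$. Put $\varphi=\chi_1-(\chi_2+\chi_3)/2$. Then
\[
\int\varphi=0,\qquad \int\varphi^k=\bigl(1+2(-1/2)^k\bigr)\int\chi_1^k>0 .
\]
In case (a), let $\psi$ be a nonzero smooth function with values in $[0,1]$ and compact support in $(0,1)$. In case (b), let $\psi\equiv1$.

Cut $I$ into $q'$ equal intervals and $[0,1]^D$ into $q^D$ equal cubes. For each resulting cell $E=J\times Q$, let $\chi_E$ be the function $\psi\otimes\varphi$ rescaled to $E$. For $\xi_E\in[0,1]$, set
\[
\theta_\xi=y_0\Bigl(1+a\sum_E\xi_E\chi_E\Bigr),\qquad a=\epsilon q^{-2}.
\]
If the constant $\epsilon$ is small, $\theta_\xi$ takes values in $[1/4,4]$ and has second derivatives bounded by $1$. As $B\ge4$ and $\int\varphi=0$, it defines a flat model satisfying {\bf(H1)} to {\bf(H3)}. Under prior $\iota\in\{0,1\}$, the $\xi_E$ are independent with law
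\[
\nu_\iota=\frac12\delta_0+2^{-k}\sum_{\substack{0\le i\le k\\ i\equiv\iota\ (\mathrm{mod}\ 2)}}\binom ki\delta_{i/k},
\]
where $\delta_z$ is the point mass at $z$. The measure $\nu_0-\nu_1$ is a multiple of a finite difference of order $k$. Its moments $d_s$ therefore satisfy $d_s=0$ for $s<k$ and $d_k\ne0$. Also $|d_s|\le1$ for all $s$.

\emph{The two mixtures are close.} Condition on the covariates. For a cell $E=J\times Q$, consider the events in $J$ of the $n_Q$ subjects whose covariates lie in $Q$. Under either mixture, these data are independent from cell to cell. Let $\mathcal L_z$ be their likelihood ratio for $\xi_E=z$ against $\xi_E=0$, and let $\mathrm E$ be the expectation under $\xi_E=0$. The exponential formula for Poisson processes gives
\[
\mathrm E\,\mathcal L_z\mathcal L_{z'}=e^{zz'\omega},\qquad
\omega=y_0a^2\sum_i\int_J\chi_E(u,X^i)^2\dd u\le2a^2n_Q\,\ell/q'.
\]
The mixed ratios $\bar{\mathcal L}_\iota=\int\mathcal L_z\dd\nu_\iota(z)$ are at least $1/2$. Hence
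\[
\mathrm E\bigl(\bar{\mathcal L}_0^{1/2}-\bar{\mathcal L}_1^{1/2}\bigr)^2
\le\mathrm E\bigl(\bar{\mathcal L}_0-\bar{\mathcal L}_1\bigr)^2=\sum_{s\ge k}\frac{d_s^2\,\omega^s}{s!}.
\]
The left side is a squared Hellinger distance, so it never exceeds $2$. It is thus at most $2\omega^k$, whether $\omega\le1$ or not.

Squared Hellinger distances are subadditive over products, and the covariates have the same law under both mixtures. The binomial variable $n_Q$ has mean $\mu=nq^{-D}$ and $k$th moment at most $C\mu(1+\mu)^{k-1}$. The squared Hellinger distance between the two mixtures is therefore at most
\[
Cq'q^D\,(a^2\ell/q')^k\,\mu(1+\mu)^{k-1}\le C\epsilon^{2k},
\]
by \eqref{eq:condition}. Fix $\epsilon$ so small that this is at most $1/4$. The total variation distance is then at most $1/2$.

\emph{The values of the functional are separated.} We have
\[
\Psi_\Phi=\frac{\ell}{q'q^D}\sum_EG(a\xi_E),\qquad
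G(z)=\int_{[0,1]^p}\Phi\bigl(y_0(1+z\,\psi\otimes\varphi)\bigr).
\]
Here $G'(0)=0$ and $G^{(k)}(0)=y_0^k\,\Phi^{(k)}(y_0)\int\psi^k\int\varphi^k\ne0$. Let $4\eta$ be the distance between the two prior means of $\Psi_\Phi$. For large $q$, Taylor's formula gives
\[
4\eta=\ell\,\bigl|G^{(k)}(0)\,d_k\,a^k/k!+O(a^{k+1})\bigr|\ge c\,\ell q^{-2k}.
\]
Under each prior, the standard deviation of $\Psi_\Phi$ is at most $C\ell a^2q^{-D/2}$. Its ratio to $\eta$ is $O(q^{2k-4-D/2})$, which tends to $0$ because $D\ge4k-7$. By Chebyshev's inequality, for $q\ge q_0$ the functional is within $\eta$ of its prior mean with probability at least $7/8$.

Given an estimator $\tilde\Psi$, select the prior whose mean is nearer to $\tilde\Psi$. The two error probabilities of this test sum to at least $1/2$. The test is correct whenever $|\tilde\Psi-\Psi_\Phi|<\eta$ and $\Psi_\Phi$ is within $\eta$ of its prior mean. So the probabilities of $\{|\tilde\Psi-\Psi_\Phi|\ge\eta\}$ under the two mixtures sum to at least $1/4$. The risk averaged over the two priors is at least $\eta^2/8$, as required.
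\end{proof}

\begin{thebibliography}{99}

\bibitem{BR} P.~J. Bickel and Y.~Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A}, 50:381--393, 1988.

\bibitem{BM} L.~Birg\'e and P.~Massart. Estimation of integral functionals of a density. \emph{The Annals of Statistics}, 23:11--29, 1995.

\bibitem{CMT} B.~Cadre, G.~Massiot, and L.~Truquet. A nonparametric test for Cox processes. arXiv:1603.06786, 2016.

\bibitem{CGG} F.~Comte, S.~Ga\"iffas, and A.~Guilloux. Adaptive estimation of the conditional intensity of marker-dependent counting processes. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 47:1171--1196, 2011.

\bibitem{DG} P.~Dolmeta and M.~Giordano. A nonparametric Bayesian analysis of independent and identically distributed observations of covariate-driven Poisson processes. arXiv:2509.02299, 2025.

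\bibitem{JSZ} W.~B. Johnson, G.~Schechtman, and J.~Zinn. Best constants in moment inequalities for linear combinations of independent and exchangeable random variables. \emph{The Annals of Probability}, 13:234--253, 1985.

\bibitem{KP} G.~Kerkyacharian and D.~Picard. Estimating nonquadratic functionals of a density using Haar wavelets. \emph{The Annals of Statistics}, 24:485--507, 1996.

\bibitem{KM} N.~Klutchnikoff and G.~Massiot. Kernel estimation of the intensity of Cox processes. arXiv:1605.06703, 2016.

\bibitem{Lau} B.~Laurent. Efficient estimation of integral functionals of a density. \emph{The Annals of Statistics}, 24:659--681, 1996.

\bibitem{LNS} O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113:221--253, 1999.

\bibitem{Nem} A.~Nemirovski. Topics in non-parametric statistics. In \emph{Lectures on Probability Theory and Statistics (Saint-Flour, 1998)}, Lecture Notes in Mathematics 1738. Springer, 2000.

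\bibitem{RLTV} J.~Robins, L.~Li, E.~Tchetgen, and A.~van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040, 2008.

\bibitem{RTLV} J.~Robins, E.~Tchetgen Tchetgen, L.~Li, and A.~van der Vaart. Semiparametric minimax rates. \emph{Electronic Journal of Statistics}, 3:1305--1321, 2009.

\bibitem{YT} A.~Yara and Y.~Terada. Nonparametric intensity estimation for covariate-driven Poisson processes using deep learning. arXiv:2611.03552, 2026.

\bibitem{ZK} T.~Zhang and S.~C. Kou. Nonparametric inference of doubly stochastic Poisson process data via the kernel method. \emph{The Annals of Applied Statistics}, 4:1913--1941, 2010.

\end{thebibliography}

\end{document}
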